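# The Optimal Contraction Rate of the Distributional Soft Bellman Operator under Proper Critic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional soft Bellman operator contracts the Cramér distance by $\sqrt\gamma$, so the excess Cramér loss of a critic shrinks by $\gamma$ per update. The squared error of a scalar critic shrinks by $\gamma^2$. We determine how much of this gap can be closed by a loss that is computed from one sampled return and identifies the whole return law, that is, by a strictly proper scoring rule. On laws with a finite $p$-th moment, $0<p<1$, the best factor is exactly $\gamma^{2p}$. In particular, the Cramér loss is optimal on its own domain. The factor $\gamma^2$ is unattainable even on compactly supported laws. Nevertheless, for every $\varepsilon>0$ we construct a loss whose $k$-step factor is at most $(1+\varepsilon)\gamma^{2k}$, simultaneously for all $k$ and $\gamma$. It requires a finite $|x|\sqrt{\log(1+|x|)}$ moment. No bound $C\gamma^{2k}$ is possible under a first moment alone, and none is possible for a kernel loss.

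**Keywords:** Distributional Reinforcement Learning; Soft Bellman Operator; Cramér Metric; Proper Scoring Rules; Lower Bounds.

## 1 Introduction

Distributional reinforcement learning replaces expected returns by return laws, and so needs a way of comparing laws. Wasserstein distances give the Bellman operator its scalar contraction rate $\gamma$ (Bellemare et al., 2017a), but their sample gradients are biased (Bellemare et al., 2017b). The squared Cramér distance has unbiased sample gradients, and the distance contracts at the slower rate $\sqrt\gamma$ (Rowland et al., 2018).

Wang et al. (2026b) extend the Cramér theory to entropy-regularised returns, motivated by the search for a sample-based critic loss whose own geometry is contractive. Their theory has three ingredients: the rate $\sqrt\gamma$, a first-moment condition on the reward-entropy shift, and a Hilbert-space realisation. They close by asking what happens in other geometries.

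This paper determines how far the rate can be improved over all strictly proper losses, and how the other two ingredients limit it. Let $\Lambda_k$ be the worst-case factor by which $k$ Bellman updates multiply the excess loss. The Cramér loss has $\Lambda_k=\gamma^k$, and the scalar rate corresponds to $\gamma^{2k}$. The lower bounds below assume no smoothness, symmetry, translation invariance or triangle inequality. We prove four results.

- **Heavy tails.** Under a $p$-th moment, $0<p<1$, the least possible $\Lambda_k$ is $\gamma^{2pk}$. Hence $\sqrt\gamma$ cannot be improved on the finite-Cramér domain. Under a first moment, $\Lambda_k/\gamma^{2k}\to\infty$ for every strictly proper loss (Theorem 5).
- **Rigidity.** If a proper loss has $\Lambda_k\le\gamma^{2k}$ for a single $k$, then its entropy is a multiple of the variance, and it is not strictly proper (Theorem 7).
- **Hilbert realisations.** Every strictly proper kernel loss has $\sum_k\gamma^{2k}/\Lambda_k<\infty$. Thus even $\Lambda_k=O(k\gamma^{2k})$ is impossible for kernels (Theorem 8).
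- **A matching example.** An explicit strictly proper loss has $\Lambda_k\le(1+\varepsilon)\gamma^{2k}$ for all $k$, under a moment condition weaker than every moment of order $p>1$ (Theorem 13).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the lower bounds and Section 5 the construction. Sections 6 and 7 discuss the scope and conclude. The longer proofs are in Appendix A.

## 2 Related work

Proper scoring rules correspond to concave entropies, and their excess losses are Bregman divergences (Gneiting and Raftery, 2007; Waghmare and Ziegel, 2025). Hong et al. (2025) identify these divergences as suitable objectives for fitted distributional evaluation, pairing each with a contractive metric.

The contraction of the loss itself has been studied mainly for kernels. Nguyen-Tang et al. (2021) obtain $\Lambda_1\le\gamma^\beta$ for the kernel $-|x-y|^\beta$, which is strictly proper for $0<\beta<2$. The closest work is that of Debes and Tuytelaars (2026). They characterise one-step contraction for kernels, construct kernels with any prescribed factor in $(\gamma^2,1)$, and study empirically a trade-off between contraction and discrimination. Their Lévy-measure criterion implies the barrier $\gamma^2$ for radial kernels that contract in every dimension. Theorem 7 establishes this barrier for all proper losses, already on the line. Theorems 8 and 13 show that a non-kernel loss outperforms every kernel by a factor that is unbounded in $k$.

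Several of our tools are classical. Comparing a scaling exponent with a limit theorem follows the method of ideal metrics (Zolotarev, 1976), and Theorem 7 is reminiscent of the characterisation of the variance by additivity (Kagan and Shepp, 1998). Minimising over tail convex hulls is a device used by Delbaen and Schachermayer (1994). Theorem 8 uses a square-function estimate of the kind in Dorronsoro (1985). The construction uses the potential $x\mapsto\mathbb E|X-x|$, which also underlies expectile regression (Newey and Powell, 1987).

## 3 Preliminaries and analytical setup

### 3.1 Soft policy evaluation

Fix $\gamma\in(0,1)$. For a Markov decision process (MDP), a policy $\pi$ and a temperature $\alpha$, the soft shift of a transition from $(s,a)$ to $(s',a')$ with reward $r$ is $\xi=r-\gamma\alpha\log\pi(a'\mid s')$. The distributional soft Bellman operator acts on fields of laws by
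$$
(\mathcal T\mathcal Z)(s,a)=\operatorname{Law}(\xi+\gamma Z'),
$$
where $Z'\sim\mathcal Z(s',a')$ conditionally on the transition.

Write $m_\mu$ for the mean of $\mu$, and $\mu^h$ for its image under $x\mapsto hx$. Put
$$
\Theta(x)=|x|\sqrt{\log(1+|x|)}.
$$
This function is convex, and $\Theta(cx)\le c^{3/2}\Theta(x)$ for $c\ge1$.

We use three kinds of domain. The class $\mathscr P_c$ consists of the compactly supported laws. The classes $\mathscr P_p$ and $\mathscr P_\Theta$ consist of the laws that integrate $|x|^p$ and $\Theta$, respectively. A measurable field with values in a domain is *admissible* if the corresponding support or moment bound is uniform in $(s,a)$.

### 3.2 Critic losses and their Bellman moduli

**Definition 1 (Proper critic loss).** A *loss* on a domain $\mathscr D$ is a jointly Borel map $\ell:\mathscr D\times\mathbb R\to[0,\infty)$ with $\ell(\delta_z,z)=0$. We require each $\ell(\nu,\cdot)$ to be locally bounded, and each difference $\ell(\nu,\cdot)-\ell(\nu',\cdot)$ to be integrable under every law in $\mathscr D$. The *excess loss* of a prediction $\nu$ against a target $\mu$ is
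$$
D(\mu\|\nu)=\int\bigl(\ell(\nu,z)-\ell(\mu,z)\bigr)\,\mu(dz).
$$
The loss is *proper* if $D\ge0$, and *strictly proper* if in addition $D(\mu\|\nu)>0$ whenever $\mu\ne\nu$.

The conditions $\ell\ge0$ and $\ell(\delta_z,z)=0$ are a normalisation. Subtracting $\ell(\delta_z,z)$ from a real-valued proper rule achieves both and leaves $D$ unchanged. For fields, let $\overline D$ be the supremum of $D$ over $(s,a)$.

**Definition 2 (Bellman modulus).** The modulus $\Lambda_k\in[0,\infty]$ is the least constant such that
$$
\overline D(\mathcal T^k\mathcal Z_1\|\mathcal T^k\mathcal Z_2)\le\Lambda_k\,\overline D(\mathcal Z_1\|\mathcal Z_2)
$$
for every MDP and policy with discount $\gamma$ and bounded soft shift, and all admissible fields with $\overline D(\mathcal Z_1\|\mathcal Z_2)<\infty$. It is $\infty$ if no finite constant works.

Bounded shifts preserve admissibility, so $\Lambda_{jk}\le\Lambda_k^j$. Restricting a loss to a smaller domain cannot increase $\Lambda_k$. All our lower bounds rest on the following inequality.

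**Lemma 3 (Test inequality).** Let $h=\gamma^k$ and $\Lambda_k<\infty$. Let $\kappa_1,\dots,\kappa_n$ be compactly supported nonnegative measures whose masses sum to one. For all $\mu_j,\nu_j\in\mathscr D$,
$$
D\Bigl(\sum_j\kappa_j*\mu_j^h\,\Big\|\,\sum_j\kappa_j*\nu_j^h\Bigr)\le\Lambda_k\max_jD(\mu_j\|\nu_j).\tag{1}
$$

*Proof.* Use a single action, so that $\log\pi=0$. From an initial state, move to a state $(j,r)$ according to $\kappa_j(dr)$ and receive reward $r$. Make $(j,r)$ absorbing with reward zero. Let the two fields equal $\mu_j$ and $\nu_j$ at $(j,r)$, and $\delta_0$ at the initial state. Apply Definition 2 at the initial state. ∎

**Example 4 (Kernel losses).** Let $\phi$ be a locally bounded Borel map from $\mathbb R$ to a separable Hilbert space, integrable under the laws of $\mathscr D$. Its *kernel loss* is $\ell(\nu,z)=\|\phi(z)-\int\phi\,d\nu\|^2$, for which $D(\mu\|\nu)=\|\int\phi\,d(\mu-\nu)\|^2$. The squared CDF and spectral norms of Wang et al. (2026a,b) have this form.

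For $0<p<1$, take $\phi(z)=e^{i\omega z}-1$ in $L^2(|\omega|^{-1-2p}d\omega)$. Since $\|\phi(z)\|=c_p|z|^p$, this gives a strictly proper loss on $\mathscr P_p$, the energy loss. Its excess loss is jointly convex, translation invariant and homogeneous of degree $2p$, so $\Lambda_k\le\gamma^{2pk}$. For $p=1/2$ it is a multiple of the squared Cramér distance $d_C^2$.

## 4 Lower bounds for proper critic losses

### 4.1 The finite-Cramér and first-moment domains

We first show that the tails allowed by the domain limit the rate.

**Theorem 5 (Optimal modulus under heavy tails).** Let $\ell$ be strictly proper on $\mathscr P_p$.

1. If $0<p<1$, then $\Lambda_k\ge\gamma^{2pk}$ for all $k$. The energy loss attains equality.
2. If $p=1$, then $\Lambda_k/\gamma^{2k}\to\infty$.

*Proof sketch.* Baire's theorem bounds the convex function $D(\cdot\|\delta_0)$ on a small copy of a moment ball. Inequality (1) turns second differences there into much smaller ones along a segment. If $\Lambda_k$ were too small, summing these would produce a segment on which the function is affine. Appendix A.1 contains the proof. ∎

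**Corollary 6 (Optimality of the Cramér loss).** Every strictly proper loss on $\{\mu:d_C(\mu,\delta_0)<\infty\}$ has $\Lambda_k\ge\gamma^k$ on fields of uniformly bounded Cramér distance from $\delta_0$.

*Proof.* Minkowski's inequality gives $d_C(\mu,\delta_0)\le\int|x|^{1/2}d\mu$. Restrict the loss to $\mathscr P_{1/2}$ and apply Theorem 5. ∎

### 4.2 Rigidity at the scalar rate

We next remove the tails altogether. The *entropy* of a loss is $H(\mu)=\int\ell(\mu,z)\,\mu(dz)$, which is finite on $\mathscr P_c$.

**Theorem 7 (The scalar rate forces the variance).** Let $\ell$ be proper on $\mathscr P_c$, with $\Lambda_k\le\gamma^{2k}$ for some $k\ge1$. Then $H=c\operatorname{Var}$ for some $c\ge0$, and
$$
D(\mu\|\nu)=c\,(m_\mu-m_\nu)^2
$$
whenever $\mu\le C\nu$ for some finite $C$. Consequently, every strictly proper loss has $\Lambda_k>\gamma^{2k}$ for all $k\ge1$.

*Proof sketch.* The hypothesis makes $H$ subadditive over discounted independent sums. The ratio $H/\operatorname{Var}$ is therefore nearly minimised by nearly Gaussian laws. These contain every compactly supported bounded density as a mixture component, so concavity forces the ratio to be constant. Appendix A.2 contains the proof. ∎

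### 4.3 Hilbert-space realisations

Kernel losses stay further from the scalar rate.

**Theorem 8 (Summability for kernel losses).** Suppose a kernel loss on $\mathscr P_c$ distinguishes some two laws with the same mean. Then $\sum_{k\ge1}\gamma^{2k}/\Lambda_k<\infty$.

*Proof sketch.* The $k$-th term bounds from below the squared deviation of $\phi$ from an affine map at scale $\gamma^{-k}$. Plancherel's identity bounds the average sum of these deviations. Appendix A.3 contains the proof. ∎

This rules out $\Lambda_k=O(k\gamma^{2k})$, and the power of $k$ is sharp. For $q>1$, replace the weight in Example 4 by $|\omega|^{-3}(1+\log_+(1/|\omega|))^{-q}$. Joint convexity and a change of variable give $\Lambda_k\le(1+k\log(1/\gamma))^q\gamma^{2k}$.

## 5 A critic loss with the optimal rate

### 5.1 The loss at the level of potentials

By Section 4, a bound $C\gamma^{2k}$ requires $C>1$, more than a first moment, and a non-kernel loss. We now construct such a loss.

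**Definition 9 (Potential loss).** Fix $\eta\in(0,1)$. For a non-Dirac law $\mu\in\mathscr P_\Theta$ with mean $m$, put
$$
U(x)=\int|x-z|\,\mu(dz),\qquad I=\int_{\mathbb R}U^{-2}dx,\qquad \sigma=\frac\eta I,\qquad K(x)=\sqrt{(x-m)^2+\sigma^2},
$$
and
$$
G(\mu)=\int_{\mathbb R}\Bigl(U\log\frac UK-U+K\Bigr)dx.
$$
Set $G=0$ on Dirac laws. Define
$$
\psi_\nu(z)=\frac d{dt}\Big|_{t=0+}G\bigl((1-t)\nu+t\delta_z\bigr),\qquad
\ell_\eta(\nu,z)=\frac{(z-m_\nu)^2}{2\eta^2}-G(\nu)-\psi_\nu(z).
$$

Write $y=x-m$ and $b=U(m)$. Jensen's inequality gives $U\ge|y|$, and the triangle inequality gives $|U-b|\le|y|$. Hence
$$
\max\{|y|,b/2\}\le U\le|y|+b,\qquad \frac2b\le I\le\frac8b,\qquad \frac{\eta b}8\le\sigma\le\frac{\eta b}2,\qquad |U-K|\le b.\tag{2}
$$

For $\mu,\nu\in\mathscr P_\Theta$, let $\mu_t=(1-t)\nu+t\mu$. We evaluate the quantities above at $\mu_t$ and denote $t$-derivatives by dots. Both $m$ and $U$ are affine in $t$.

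**Lemma 10 (Regularity along mixtures).** The function $t\mapsto G(\mu_t)$ is finite and continuous on $[0,1]$. It is $C^2$ on $(0,1)$, where it may be differentiated twice under the integral. Its right derivative at zero is $\int\psi_\nu\,d\mu$, and $|\psi_\nu|\le C_\nu(1+\Theta)$.

The proof is in Appendix A.4. If $\mu\ne\nu$ and $0<t<1$, then $\mu_t$ is non-Dirac, and we define
$$
V=\dot U+\dot m\operatorname{sgn}y,\qquad B=\int\frac{V^2}U\,dx,\qquad Q=\frac{\dot m^2}{\eta^2}+B.
$$
If $\mu=\nu$, all three are set to zero. The next two lemmas show that $Q$ is almost the Hessian of $\Phi=m^2/(2\eta^2)+G$, and that $Q$ is almost jointly convex.

**Lemma 11 (Hessian comparison).** There is an absolute constant $C_0$ such that $|\ddot\Phi-Q|\le C_0\sqrt\eta\,Q$ for $0<t<1$.

*Proof sketch.* The error comes from the motion of $K$. Its parameters move at speed $O(\eta\sqrt Q)$, and the corresponding curvature is $O(1/\eta)$. The largest error is then a cross term of size $O(\sqrt\eta\,Q)$. Appendix A.4 contains the proof. ∎

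**Lemma 12 (Approximate joint convexity).** Let $(\mu_\omega,\nu_\omega)$ be a random pair of laws in $\mathscr P_\Theta$ whose averages $\mu,\nu$ also lie in $\mathscr P_\Theta$. For every $t\in(0,1)$,
$$
Q\le(1+3\eta)^2\,\mathbb E Q_\omega.
$$

*Proof.* Assume that $\mu\ne\nu$ and that the right side is finite. We have $U=\mathbb EU_\omega$, $\dot m=\mathbb E\dot m_\omega$, and
$$
V=\mathbb EV_\omega+\mathbb E\bigl[\dot m_\omega\bigl(\operatorname{sgn}(x-m)-\operatorname{sgn}(x-m_\omega)\bigr)\bigr].
$$
Cauchy–Schwarz gives $(\mathbb EV_\omega)^2/U\le\mathbb E[V_\omega^2/U_\omega]$. By (2), the difference of signs has squared norm at most $8|m-m_\omega|/b$ in $L^2(dx/U)$. Moreover, $\mathbb E|m-m_\omega|\le\mathbb EU_\omega(m)=b$. Minkowski's inequality and Cauchy–Schwarz therefore yield
$$
\sqrt B\le(\mathbb EB_\omega)^{1/2}+(8\,\mathbb E\dot m_\omega^2)^{1/2}.
$$
Now use $\dot m^2\le\mathbb E\dot m_\omega^2\le\eta^2\mathbb EQ_\omega$ and the triangle inequality in $\mathbb R^2$. This gives $\sqrt Q\le(1+\sqrt8\,\eta)(\mathbb EQ_\omega)^{1/2}$. ∎

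### 5.2 Distributional soft policy evaluation

**Theorem 13 (The scalar rate up to a factor $1+\varepsilon$).** For every $\varepsilon>0$ there is $\eta\in(0,1)$ with the following properties. The loss $\ell_\eta$ is strictly proper on $\mathscr P_\Theta$, and $|m_\mu-m_\nu|\le2\eta\sqrt{D(\mu\|\nu)}$. For every discount $\gamma$, every MDP and policy satisfying
$$
\sup_{s,a}\mathbb E[\Theta(\xi)\mid s,a]<\infty,\tag{3}
$$
all admissible fields, and all $k\ge1$,
$$
\overline D(\mathcal T^k\mathcal Z_1\|\mathcal T^k\mathcal Z_2)\le(1+\varepsilon)\,\gamma^{2k}\,\overline D(\mathcal Z_1\|\mathcal Z_2).
$$

*Proof.* Choose $\eta$ so that
$$
C_0\sqrt\eta\le\tfrac12,\qquad (1+3\eta)^2\,\frac{1+C_0\sqrt\eta}{1-C_0\sqrt\eta}\le1+\varepsilon.
$$
The function $G$ is Borel, and $\psi$ is a limit of its difference quotients, so $\ell_\eta$ is jointly Borel. Lemma 10 gives the local boundedness and integrability required in Definition 1. Applied with $\nu=\mu$, it also gives $\int\psi_\mu\,d\mu=0$.

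By Lemma 11, $t\mapsto\Phi(\mu_t)$ is convex. Lemma 10 and Taylor's formula then give
$$
D(\mu\|\nu)=\Phi(\mu)-\Phi(\nu)-\frac d{dt}\Big|_{0+}\Phi(\mu_t)=\int_0^1(1-t)\,\ddot\Phi\,dt.\tag{4}
$$
Since $\ddot\Phi\ge Q/2$, we obtain $D\ge\dot m^2/(4\eta^2)$. If $D=0$, then $\dot m=0$ and $\dot U=0$. This implies $\mu=\nu$, because the second distributional derivative of a potential is twice its law. Also $\ell_\eta(\delta_z,z)=0$, so $\ell_\eta(\nu,z)=D(\delta_z\|\nu)\ge0$. Thus $\ell_\eta$ is a strictly proper loss.

Combining (4) with Lemmas 11 and 12 gives
$$
D(\mathbb E\mu_\omega\|\mathbb E\nu_\omega)\le(1+\varepsilon)\,\mathbb ED(\mu_\omega\|\nu_\omega).\tag{5}
$$
Under $x\mapsto r+hx$ with $h>0$, the quantities $U$, $K$ and $\sigma$ scale by $h$. Hence $G$ and $D$ scale by $h^2$.

Condition (3) and the properties of $\Theta$ show that $\mathcal T$ preserves admissibility. The law $(\mathcal T^k\mathcal Z_i)(s,a)$ is the average, over trajectories of length $k$, of the image of $\mathcal Z_i(s_k,a_k)$ under $x\mapsto\sum_{j<k}\gamma^j\xi_j+\gamma^kx$. One application of (5) completes the proof. ∎

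The factor $1+\varepsilon$ is paid only once, however many updates are made. By Theorem 7 it cannot be replaced by $1$.

**Corollary 14 (Convergence of evaluation iterates).** Under (3), the soft return field $\mathcal Z^\pi$ is admissible. With $\mathcal Z_0\equiv\delta_0$,
$$
\overline D(\mathcal Z^\pi\|\mathcal T^k\mathcal Z_0)\le(1+\varepsilon)\gamma^{2k}\,\overline D(\mathcal Z^\pi\|\mathcal Z_0)<\infty.
$$

*Proof.* The soft return $\sum_j\gamma^j\xi_j$ converges in $L^1$, and its field is fixed by $\mathcal T$. By Jensen's inequality, its $\Theta$-moment is at most $(1-\gamma)^{-3/2}$ times the supremum in (3). Theorem 13 therefore applies. Finally, $D(\mu\|\delta_0)=\Phi(\mu)$ is bounded on sets of bounded $\Theta$-moment, by estimate (13) in Appendix A.4. ∎

## 6 Discussion

Each ingredient of the Cramér theory marks a real boundary. On the full finite-Cramér domain, $\sqrt\gamma$ is optimal. If one keeps either the first-moment domain or a linear Hilbert realisation, the exponent can be improved, but $\Lambda_k/\gamma^{2k}$ must diverge. Once both are relaxed, the infimum of $\sup_k\Lambda_k/\gamma^{2k}$ over strictly proper losses equals one and is not attained.

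These statements concern worst-case, unprojected evaluation and real-valued losses of one target sample. They do not cover the logarithmic score, which takes infinite values, or losses that use several independent targets jointly. The potential loss weights the mean by $\eta^{-2}$, so a small $\varepsilon$ makes it relatively insensitive to shape. We make no claim about its empirical performance. We also leave open the exact moment threshold between $|x|$ and $\Theta(x)$.

## 7 Conclusion

Changing the proper critic loss can double the contraction exponent of the Cramér loss, and can do no more. The scalar rate itself is incompatible with identifying the return law. An explicit loss built from potentials comes within any prescribed factor $1+\varepsilon$ of that rate, uniformly in the discount and in the number of updates.

## References

- M. G. Bellemare, W. Dabney and R. Munos (2017a). A distributional perspective on reinforcement learning. *ICML*.
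- M. G. Bellemare et al. (2017b). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- B. Debes and T. Tuytelaars (2026). Bellman contraction under MMD: a unified framework. arXiv:2611.17116.
- F. Delbaen and W. Schachermayer (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300.
- J. R. Dorronsoro (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95.
- T. Gneiting and A. E. Raftery (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- S. Hong, J. Wang, Z. Qi and R. K. W. Wong (2025). A principled path to fitted distributional evaluation. arXiv:2506.20048.
- A. Kagan and L. A. Shepp (1998). Why the variance? *Statist. Probab. Lett.* 38.
- W. K. Newey and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.
- T. Nguyen-Tang, S. Gupta and S. Venkatesh (2021). Distributional reinforcement learning via moment matching. *AAAI*.
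- V. V. Petrov (1975). *Sums of Independent Random Variables*. Springer.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh (2018). An analysis of categorical distributional reinforcement learning. *AISTATS*.
- K. Waghmare and J. Ziegel (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.
- K. Wang, Y. Deng, Y. Lyu, S. Redmond and S. E. Li (2026a). A spectral revisit of the distributional Bellman operator under the Cramér metric. arXiv:2603.12576.
- K. Wang, Y. Deng, Y. Lyu, S. Redmond and S. E. Li (2026b). Distributional soft Bellman operator under the Cramér geometry. arXiv:2607.17897.
- V. M. Zolotarev (1976). Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory Probab. Appl.* 21.

## Appendix A. Proof details

### A.1 Proof of Theorem 5

Let $E$ be the Banach space of signed measures with norm $\|u\|=\int(1+|x|^p)\,d|u|$. We identify integrable functions with measures. The set $\mathscr P_p$ is closed in $E$.

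**Step 1: a bounded convex function.** Propriety gives
$$
\Phi_0(\mu):=D(\mu\|\delta_0)=\max_\nu\int\bigl(\ell(\delta_0,\cdot)-\ell(\nu,\cdot)\bigr)d\mu.
$$
Each integrand is bounded by a multiple of $1+|x|^p$. Otherwise its absolute value would exceed $4^n(1+|x_n|^p)$ at some points $x_n$. It would then fail to be integrable under the law in $\mathscr P_p$ with weights proportional to $2^{-n}/(1+|x_n|^p)$.

Thus $\Phi_0$ is finite, nonnegative, convex and lower semicontinuous on $\mathscr P_p$. By Baire's theorem, it is bounded on a relative neighbourhood of some law $\zeta$. Hence there is $\theta\in(0,1)$ such that
$$
\Psi(\rho)=\Phi_0\bigl((1-\theta)\zeta+\theta\rho\bigr)
$$
is bounded on $\mathscr B=\{\rho\in\mathscr P_p:\int|x|^pd\rho\le1\}$.

When $w\pm u\in\mathscr P_p$, put
$$
J(w,u)=\Phi_0(w+u)+\Phi_0(w-u)-2\Phi_0(w)=D(w+u\|w)+D(w-u\|w).
$$
This is positive for $u\neq0$. Also put $\Delta(\rho,\rho')=\Psi(\rho)+\Psi(\rho')-2\Psi((\rho+\rho')/2)$.

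**Step 2: a criterion.** Let $\rho_i,\rho_i'\in\mathscr B$, let $k_i\to\infty$, and put $h_i=\gamma^{k_i}$. Let $N_i$ be positive integers and $f\in C_c^\infty(\mathbb R)$. We claim that, if $N_if*(\rho_i-\rho_i')^{h_i}$ has a nonzero limit in $E$, then
$$
\liminf_i N_i^2\,\Lambda_{k_i}\,\Delta(\rho_i,\rho_i')>0.\tag{6}
$$

Suppose instead that the product tends to zero along a subsequence. Set
$$
w_i=(1-\theta)\zeta+\tfrac\theta2(\rho_i+\rho_i'),\qquad u_i=\tfrac\theta2(\rho_i-\rho_i'),\qquad v_i=f*u_i^{h_i},\qquad\beta_i=|f|*w_i^{h_i}.
$$
Then $J(w_i,u_i)=\Delta(\rho_i,\rho_i')$ and $N_iv_i\to v\ne0$. Translation by $r$ changes $|f|$ by at most $C|r|^p$ in $E$, and the $w_i$ have bounded $p$-th moments. Hence $\beta_i\to|f|$.

The sequence $\beta_i+N_i|v_i|$ therefore converges in $E$. Along a further subsequence its increments have summable norms, so it is dominated by one nonnegative $\lambda\in E$. Multiplying $f$ and $\lambda$ by a positive constant, we may assume that $\lambda$ is a probability law.

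Fix $i$ and drop it from $w_i,u_i,h_i$. For an integer $j$ with $|j|<N_i$, the measure $\chi=\lambda+jv_i-\beta_i$ is nonnegative and has mass $1-\int|f|$. Moreover,
$$
\begin{aligned}
\lambda+jv_i&=f_+*w^h+f_-*w^h+\chi,\\
\lambda+(j\pm1)v_i&=f_+*(w\pm u)^h+f_-*(w\mp u)^h+\chi.
\end{aligned}
$$
Apply (1) with $\kappa_1=f_+$, $\kappa_2=f_-$ and $\kappa_3=\chi(\mathbb R)\delta_0$. The third pair consists of two copies of $\chi^{1/h}/\chi(\mathbb R)$, and is omitted if $\chi=0$. This gives $J(\lambda+jv_i,v_i)\le2\Lambda_{k_i}J(w_i,u_i)$. Summing second differences,
$$
J(\lambda,N_iv_i)=\sum_{|j|<N_i}(N_i-|j|)\,J(\lambda+jv_i,v_i)\le2N_i^2\Lambda_{k_i}\Delta(\rho_i,\rho_i')\longrightarrow0.
$$
Since $\lambda$ is fixed, lower semicontinuity gives $J(\lambda,v)\le0$. This contradicts strict propriety and proves (6).

**Step 3: the case $p<1$.** For $h=\gamma^k$, take
$$
\rho=(1-h^p)\delta_0+h^p\delta_{1/h},\qquad\rho'=\delta_0,\qquad N=\lfloor h^{-p}\rfloor.
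$$
For nonzero $f$, we have $Nf*(\rho-\rho')^h\to f(\cdot-1)-f\ne0$. Since $\Delta$ is bounded, (6) gives $\liminf_k\Lambda_k\gamma^{-2pk}>0$. The inequality $\Lambda_{jk}\le\Lambda_k^j$ then forces $\Lambda_k\ge\gamma^{2pk}$ for every $k$. Example 4 gives equality.

**Step 4: the case $p=1$.** Suppose $\Lambda_k\le C\gamma^{2k}$ for all $k$ in an infinite set $\mathcal K$. For $L\ge1$, let
$$
\tau_L=(1-L^{-1})\delta_0+L^{-1}\operatorname{Unif}[0,2L].
$$
These laws have mean one and lie in $\mathscr B$. Let $\mathscr C_n$ be the convex hull of $\{\tau_L:L\ge n\}$. The numbers $c_n=\inf_{\mathscr C_n}\Psi$ increase to a finite limit $c_\infty$. Choose $\rho_n\in\mathscr C_n$ with $\Psi(\rho_n)\le c_\infty+1/n$. For $n'\ge n$, the midpoint of $\rho_n$ and $\rho_{n'}$ lies in $\mathscr C_n$, so
$$
\Delta(\rho_n,\rho_{n'})\le2(c_\infty-c_n)+2/n\longrightarrow0.\tag{7}
$$

Take $f=g'$ with $0\ne g\in C_c^\infty(\mathbb R)$. Each $\rho_n$ has compact support and mean one, so $h^{-1}f*(\rho_n^h-\delta_0)\to-f'$ in $E$ as $h\to0$. Choose $k_n\in\mathcal K$ with $k_n\ge n$ such that, for $h_n=\gamma^{k_n}$ and $N_n=\lfloor1/h_n\rfloor$,
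$$
\|N_nf*(\rho_n^{h_n}-\delta_0)+f'\|\le1/n.
$$
On the other hand, for fixed $h$,
$$
f*(\tau_L^h-\delta_0)=-\frac fL+\frac{g-g(\cdot-2hL)}{2hL^2}\longrightarrow0\quad\text{in }E\text{ as }L\to\infty.
$$
We can therefore choose $n'\ge n$ with $N_n\|f*(\rho_{n'}^{h_n}-\delta_0)\|\le1/n$.

Then $N_nf*(\rho_n-\rho_{n'})^{h_n}\to-f'\ne0$, while $N_n^2\Lambda_{k_n}\le C$. Thus (7) contradicts (6). ∎

### A.2 Proof of Theorem 7

Put $h=\gamma^k$, and write $H(X)$ for the entropy of the law of $X$. For a compactly supported mixture $\bar\mu=\mathbb E\mu_\omega$, Tonelli's theorem gives
$$
H(\bar\mu)=\mathbb EH(\mu_\omega)+\mathbb ED(\mu_\omega\|\bar\mu)\ge\mathbb EH(\mu_\omega).\tag{8}
$$

**Step 1: subadditivity.** Let $X_i\sim\mu_i$ be independent and bounded, and let $Y=r+h\sum_{i=1}^nX_i$ with $r\in\mathbb R$. Let $\lambda_i$ be the conditional law of $Y$ given $X_1,\dots,X_i$. Since $\lambda_n$ is a Dirac law, (8) telescopes to $H(Y)=\sum_i\mathbb ED(\lambda_i\|\lambda_{i-1})$.

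Let $\kappa$ be the conditional law of $Y-hX_i$ given $X_1,\dots,X_{i-1}$. Then $\lambda_i=\kappa*\delta_{X_i}^h$ and $\lambda_{i-1}=\kappa*\mu_i^h$. By (1), $D(\lambda_i\|\lambda_{i-1})\le h^2\ell(\mu_i,X_i)$. Hence
$$
H\Bigl(r+h\sum_iX_i\Bigr)\le h^2\sum_iH(X_i).\tag{9}
$$

Let $c$ be the infimum of $H/\operatorname{Var}$ over non-Dirac laws in $\mathscr P_c$, and put $\mathcal E=H-c\operatorname{Var}$. The function $\mathcal E$ is nonnegative, satisfies (9), and is concave on centred laws.

**Step 2: bounded densities.** Fix $\varepsilon>0$ and choose $X$ with $\mathcal E(X)<\varepsilon\operatorname{Var}X$. Let $\Upsilon$ be independent of $X$ and uniform on $[-1,1]$. By (9), $\mathcal E(h^j\Upsilon)\le h^{2j}\mathcal E(\Upsilon)$. For large $j$, the centred variable $X'=h(X-\mathbb EX+h^j\Upsilon)$ therefore has a bounded density and satisfies $\mathcal E(X')\le\varepsilon\operatorname{Var}X'$.

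Let $Y_n$ be $h$ times the sum of $n$ independent copies of $X'$. By (9), $\mathcal E(Y_n)\le\varepsilon\operatorname{Var}Y_n$. For $L=h^{-l}$ with integer $l\to\infty$, choose $n$ so that $\operatorname{Var}(Y_n)/L^2\to1$.

We use the local limit theorem (Petrov, 1975, Chapter VII): for i.i.d. variables with a bounded density and finite variance, the densities of the standardised sums converge uniformly to the standard normal density. Thus the density of $Y_n/L$ has this uniform limit.

Let $\mu\in\mathscr P_c$ be centred with a bounded density. Choose $\theta\in(0,1)$, depending only on $\mu$, such that $\theta\mu\le\frac12N(0,1)$. For large $l$,
$$
\operatorname{Law}(Y_n)=\theta\mu^L+(1-\theta)\mu'
$$
for some centred $\mu'\in\mathscr P_c$. Iterating (9) with one summand gives $L^2\mathcal E(\mu)\le\mathcal E(\mu^L)$. Concavity and nonnegativity now give
$$
\theta L^2\mathcal E(\mu)\le\theta\,\mathcal E(\mu^L)\le\mathcal E(Y_n)\le2\varepsilon L^2.
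$$
Since $\varepsilon$ was arbitrary, $\mathcal E(\mu)=0$.

**Step 3: general laws.** For bounded $X$, put $\tilde X=(X-\mathbb EX)/h$. By (9), $H(X)\le h^2H(\tilde X+r)$ for every $r$. Average over $r$ distributed as $t\Upsilon$, with $t>0$. Then (8) and Step 2 give
$$
H(X)\le h^2H(\tilde X+t\Upsilon)=c\,(\operatorname{Var}X+h^2t^2/3).
$$
Letting $t\to0$ and recalling that $\mathcal E\ge0$ proves $H=c\operatorname{Var}$.

Finally, suppose $\mu\le C\nu$. Then $\nu_t=\nu+t(\mu-\nu)$ is a law for $t\in[-t_0,1]$, with some $t_0>0$. For a constant $d$,
$$
D(\nu_t\|\nu)=\int\ell(\nu,\cdot)\,d\nu_t-c\operatorname{Var}(\nu_t)=c\,t^2(m_\mu-m_\nu)^2+d\,t.
$$
Nonnegativity on both sides of zero forces $d=0$. Taking $t=1$ proves the formula for $D$. Two distinct laws with the same three-point support and the same mean then show that $\ell$ is not strictly proper. ∎

### A.3 Proof of Theorem 8

We may assume that some $\Lambda_j$ is finite. Inequality (1) gives
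$$
\|\phi(r+\gamma^jx)-\phi(r)\|^2\le\Lambda_j\|\phi(x)-\phi(0)\|^2.
$$
By local boundedness, the increments of $\phi$ over intervals of length at most one are uniformly bounded. Its piecewise affine interpolation $\phi_1$ at the integers is therefore Lipschitz, and $\phi-\phi_1$ is bounded.

Let $\mu,\nu\in\mathscr P_c$ have equal means and $d=D(\mu\|\nu)>0$. The CDF difference $F=F_\mu-F_\nu$ has compact support, bounded variation and zero integral. Thus $\widetilde F(\omega)=\int F(x)e^{i\omega x}dx$ satisfies $|\widetilde F(\omega)|\le C\min\{|\omega|,|\omega|^{-1}\}$. It follows that
$$
M=\sup_\omega\sum_{k\ge1}|\widetilde F(\gamma^{-k}\omega)|^2<\infty.
$$

Apply (1), with $\kappa_1=\delta_{-\gamma^kr}$, to the images of $\mu$ and $\nu$ under $x\mapsto r+\gamma^{-k}x$. Replace $\phi$ by $\phi_1$ and integrate by parts. For all $r$ and $k$, this gives
$$
\frac{d\,\gamma^{2k}}{\Lambda_k}\le2\,\Bigl\|\int\phi_1'(r+\gamma^{-k}x)F(x)\,dx\Bigr\|^2+C\gamma^{2k}.
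$$
Fix $n$, and choose $T$ with $\gamma^{-n}\operatorname{supp}F\subset[-T,T]$. Sum over $k\le n$ and average over $r\in[-T,T]$. Only the restriction of $\phi_1'$ to $[-2T,2T]$ is involved. Plancherel's identity for this Hilbert-valued restriction yields
$$
d\sum_{k\le n}\frac{\gamma^{2k}}{\Lambda_k}\le4M\|\phi_1'\|_\infty^2+\frac C{1-\gamma^2}.
$$
The bound does not depend on $n$. ∎

### A.4 Proofs of Lemmas 10 and 11

**Pointwise identities.** Suppose $\mu_t$ is non-Dirac. The function $\dot U$ is bounded, so (2) permits differentiation of $I$:
$$
\dot I=-2\int\dot U\,U^{-3}dx,\qquad\ddot I=6\int\dot U^2U^{-4}dx.
$$
We have $K\dot K=-y\dot m+\sigma\dot\sigma$, and so $\dot K^2\le\dot m^2+\dot\sigma^2$. Differentiating again gives $K\ddot K=\dot m^2+\dot\sigma^2-\dot K^2+\sigma\ddot\sigma$. Hence
$$
|K\ddot K|\le\dot m^2+\dot\sigma^2+\sigma|\ddot\sigma|,\qquad|\dot K+\dot m\operatorname{sgn}y|\le\frac{\sigma(|\dot m|+|\dot\sigma|)}K.\tag{10}
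$$
The integrand $f=U\log(U/K)-U+K$ satisfies $0\le f\le(U-K)^2/K$. Its derivatives are
$$
\begin{aligned}
\dot f&=\dot U\log\frac UK+\Bigl(1-\frac UK\Bigr)\dot K\\
&=V\log\frac UK+\dot m\operatorname{sgn}y\,\Bigl(\frac UK-1-\log\frac UK\Bigr)+\Bigl(1-\frac UK\Bigr)(\dot K+\dot m\operatorname{sgn}y)
\end{aligned}
$$
and
$$
\ddot f=\frac{(V+e)^2}U+\Bigl(1-\frac UK\Bigr)\ddot K,\qquad e=\dot m\Bigl(\frac{Uy}{K^2}-\operatorname{sgn}y\Bigr)-\dot\sigma\,\frac{U\sigma}{K^2}.\tag{11}
$$
By (2), we have $U\sigma\le2bK$ and
$$
\bigl|U|y|-K^2\bigr|=\bigl||y|(U-|y|)-\sigma^2\bigr|\le bK.
$$
Therefore
$$
|e|\le b\,(|\dot m|+2|\dot\sigma|)/K.\tag{12}
$$

**Proof of Lemma 10.** Let $\mathbb H=L^2(dx/(1+|x|))$, and put
$$
W_z(x)=|x-z|-|x|+z\operatorname{sgn}x.
$$
This function takes values in $[0,2|z|]$ and vanishes outside the interval between $0$ and $z$. Hence $\|W_z\|_{\mathbb H}\le2\Theta(z)$. By Minkowski's inequality, $W_\mu=\int W_z\,\mu(dz)$ is bounded and belongs to $\mathbb H$. Direct substitution gives
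$$
0\le U-|y|=W_{\mu_t}-W_m\le W_{\mu_t},\qquad0\le K-|y|\le\sigma^2/K,
$$
and
$$
V=W_\mu-W_\nu+\dot m(\operatorname{sgn}y-\operatorname{sgn}x).
$$

Consider a closed interval of $t$ on which $\mu_t$ is non-Dirac. Uniformly on this interval, $U$ and $K$ are comparable to $1+|x|$. Also $|U-K|$ and $|V|$ are bounded by a multiple of
$$
M(x)=W_\mu(x)+W_\nu(x)+(1+|x|)^{-1},
$$
which is bounded and lies in $\mathbb H$. By (10)–(12), each of $f$, $|\dot f|$ and $|\ddot f|$ is at most $CM(x)^2/(1+|x|)$. Dominated convergence gives finiteness, continuity and both derivatives, including one-sided derivatives at non-Dirac endpoints.

Suppose $\nu$ is non-Dirac. At $t=0$,
$$
|\dot f|\le C_\nu\Bigl(\frac{|V|\,|U-K|}{1+|x|}+\frac{|\dot m|+|\dot\sigma|}{1+x^2}\Bigr).
$$
For the target $\delta_z$, we have $\|V\|_{\mathbb H}+|\dot m|+|\dot\sigma|\le C_\nu(1+\Theta(z))$. Hence $\int|\dot f|\,dx\le C_\nu(1+\Theta(z))$, which bounds $\psi_\nu$.

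At $t=0$, the quantities $\dot U,\dot m,\dot\sigma$ for a target $\mu$ are the $\mu$-averages of those for the targets $\delta_z$. Since $\dot f$ is linear in them, Fubini's theorem identifies the derivative as $\int\psi_\nu\,d\mu$.

Now suppose $\nu$ is a Dirac law and $\mu\ne\nu$. By translation, take $\nu=\delta_0$. For $0<t\le1/2$,
$$
t\int|z|\,d\mu\le b=(1-t)|m|+t\int|z-m|\,d\mu\le2t\int|z|\,d\mu.
$$
Thus $\sigma$ is comparable to $t$. Since $W_{\mu_t}=tW_\mu$,
$$
0\le G(\mu_t)\le t^2\int\frac{W_\mu^2}K\,dx+\int\frac{\sigma^4}{K^3}\,dx=O\bigl(t^2\log(1/t)\bigr).
$$
This proves continuity at zero and shows that the derivative there vanishes. In particular, $\psi_\nu=0$. Exchanging $\mu$ and $\nu$ gives continuity at a Dirac endpoint $t=1$. The case of two equal Dirac laws is trivial. ∎

For a centred non-Dirac $\mu$, we have $W_\mu\le b$ and $G(\mu)\le\int W_\mu^2/K\,dx+2\sigma^2$. Splitting the integral at $|x|=1$ and using (2) gives
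$$
G(\mu)\le\frac{16b}\eta+8\Bigl(\int\Theta\,d\mu\Bigr)^2+b^2.\tag{13}
$$
The function $G$ is translation invariant, and centring preserves boundedness of $\Theta$-moments. This supplies the bound used in Corollary 14.

**Proof of Lemma 11.** Assume $\mu\ne\nu$ and fix $t\in(0,1)$. Both $\ddot\Phi$ and $Q$ scale quadratically, so we may assume $b=1$ at this $t$. All implied constants below are absolute.

By (2), $U\ge1/2$, $2\le I\le8$ and $\eta/8\le\sigma\le\eta/2$. Also $|\dot m|\le\eta\sqrt Q$, and
$$
\int\frac{\dot U^2}{U^2}\,dx\le4B+16\dot m^2\le16Q.
$$
The formulas for $\dot I$ and $\ddot I$, together with Cauchy–Schwarz, give $|\dot I|\lesssim\sqrt Q$ and $|\ddot I|\lesssim Q$. Hence
$$
|\dot\sigma|\lesssim\eta\sqrt Q,\qquad|\ddot\sigma|\lesssim\eta Q.
$$
Since $\int K^{-2}dx=\pi/\sigma\lesssim1/\eta$ and $|U-K|\le1$, estimates (12) and (10) yield
$$
\int\frac{e^2}U\,dx\lesssim\eta Q,\qquad\int\Bigl|1-\frac UK\Bigr|\,|\ddot K|\,dx\lesssim\eta Q.
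$$
Integrating (11) and applying Cauchy–Schwarz to the cross term, we obtain
$$
|\ddot\Phi-Q|=|\ddot G-B|\lesssim\sqrt{B\,\eta Q}+\eta Q\lesssim\sqrt\eta\,Q.\qquad∎
$$
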